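# Hidden in Entropy: Exact Blind Spots of Feature-Aware Calibration Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile forecaster can be exactly calibrated for every single-feature auditor and still be miscalibrated given all the features. We determine how much miscalibration can be hidden in this way. For a stationary ergodic feature process on a finite alphabet, let $\Delta$ be its entropy rate minus the largest entropy rate seen by any one auditor. A distribution of true conditional coverage can be hidden from all auditors, at every finite lookahead, if and only if its Kelly growth rate is at most $\Delta$. For i.i.d. feature vectors or independent feature streams, the criterion also holds without lookahead. When $\Delta$ is at least the entropy of one hit, the hits can even be a deterministic function of the feature history. This is a causal version of Sinai's factor theorem relative to several factors at once, including the case of equal entropies. The proof rounds linear programs in a way that preserves calibration exactly.

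## 1 Introduction

Passing a backtest certifies a forecast only relative to the information that the test uses (Christoffersen, 1998). Antonov et al. (2026) build this principle into anytime-valid testing by giving each auditor its own calibration null. They show that a coarse auditor is powerless against laws that satisfy its null but violate a richer one. They also combine single-feature auditors into a "grand specialist," aimed at the intersection of their nulls.

This raises a question about the size of the remaining blind spot. *If a forecaster is exactly calibrated for every single-feature auditor, how wrong can it be given all the features?*

For two independent fair bits, it can be completely wrong: their sum modulo two is a perfectly predictable hit that neither auditor can exploit at the median. This example depends on symmetry. In practice the features have a given law, with bias and dependence, and the auditors remember everything they have seen. We show that a difference of entropy rates answers the question for such features.

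### 1.1 Related work and contributions

The closest results come from ergodic theory. Sinai's theorem, in its one-sided form, produces an i.i.d. process as a causal function of any ergodic source with enough entropy (Sinai, 1964; Ornstein and Weiss, 1975). Thouvenot (1975) makes the i.i.d. process independent of *one* given factor, using a code that may look into the future. Merging our auditors into one does not reduce the problem to his theorem, because together they see every feature. Appendix A discusses further work and the origins of our techniques.

Our contributions are the following.

1. **Exact description of the blind spot.** We characterize the distributions of conditional coverage that can be hidden from any finite family of auditors (Theorem 3.1).
2. **A causal, simultaneous Sinai theorem.** We find the exact threshold at which hits can be determined by the feature history yet calibrated for every auditor (Theorem 3.2). We also show that the direct causal analogue of Thouvenot's theorem is false (Proposition 3.5).
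3. **Consequences for audits.** We compute the largest hidden growth rate and quantify the role of feedback (Corollaries 3.3 and 3.4). Section 4 evaluates the thresholds for the promotion process of Antonov et al.

## 2 Hidden miscalibration and the entropy gap

**Features and views.** Let $\phi=(\phi_t)_{t\in\mathbb Z}$ be stationary and ergodic, with law $\mu$ and finite alphabet $\mathcal A$. Auditor $j\in\{1,\dots,J\}$ observes a *view* $w^j_t=\pi_j(\phi_t)$. A view may be one coordinate, a group of coordinates, or a constant (the marginal auditor). We write $h(\cdot)$ for entropy rate and $H_2$ for binary entropy, in nats.

**Hits.** Fix $\alpha\in(0,1)$. A forecast $\hat q_t$ and an outcome $Y_t$ produce the hit $B_t=\mathbf 1\{Y_t\le\hat q_t\}$. A *hit law* is a stationary law $Q$ of $(\phi,B)$ under which $\phi\sim\mu$ and the features are exogenous: $B_{\le0}$ is independent of $\phi_{>0}$ given $\phi_{\le0}$.

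Features such as promotions are often known in advance, so we let auditors look $\ell\ge0$ rounds ahead.

**Definition 2.1 (Hidden laws).** A hit law $Q$ is *$\ell$-hidden* if
$$Q\big(B_t=1\mid w^j_{\le t+\ell},\,B_{<t}\big)=\alpha\quad\text{a.s., for all }j,t.$$

For $\ell=0$ and coordinate views, this is the intersection null $\bigcap_w\mathcal P_0^w$ of Antonov et al. Starting the auditors at time 1 gives the same condition, by stationarity and martingale convergence.

**Definition 2.2 (Coverage profile).** The *profile* of $Q$ is the law $\nu$ of $p_t=Q(B_t=1\mid\phi_{\le t},B_{<t})$. Let $\mathcal N_\ell$ be the set of profiles of $\ell$-hidden laws.

Below, $\nu$ always denotes a law on $[0,1]$ with mean $\alpha$. Full-feature calibration means $\nu=\delta_\alpha$, and perfectly predictable hits mean $\nu=\mathrm{Bern}(\alpha)$. Set
$$I(\nu)=\int\mathrm{KL}\big(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(\alpha)\big)\,d\nu(p)=H_2(\alpha)-\int H_2\,d\nu .$$

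**Betting interpretation.** A skeptic with predictable bets $\lambda_t\in[-1/(1-\alpha),1/\alpha]$ has wealth $M_T=\prod_{t=1}^T(1+\lambda_t(B_t-\alpha))$.

**Proposition 2.3 (What a hidden law hides).** *Let $Q$ be ergodic and $\ell$-hidden, with profile $\nu$.*

*(a) Every strategy of any one auditor satisfies $Q(\sup_TM_T\ge1/\gamma)\le\gamma$ for $\gamma\in(0,1)$.*

*(b) A full-feature skeptic has expected log-growth at most $I(\nu)$ per round. Bets based on finite windows attain almost sure growth rates arbitrarily close to $I(\nu)$.*

*(c) The hits can be realized by forecasts and continuous outcomes so that (a) still holds when auditors see the forecasts and past outcomes.*

**Entropy gap.** Define
$$\Delta=h(\phi)-\max_jh(w^j),\qquad \Delta_\ell=\min_jH\big(\phi_0\mid\phi_{<0},w^j_{\le\ell}\big).$$
Pinsker's formula states that $h(\phi)=h(w)+H(\phi_0\mid\phi_{<0},w_{\mathbb Z})$ for any view $w$ (see Glasner, 2003). Martingale convergence therefore gives $\Delta_\ell\downarrow\Delta$.

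Call a view *autonomous* if the other features do not help to predict it, that is, $H(w_0\mid\phi_{<0})=h(w)$. If a view of largest entropy rate is autonomous, the chain rule gives $\Delta_0=\Delta$. Autonomous views include the constant view, every view of an i.i.d. process, and every coordinate of a vector of independent processes.

## 3 Blind spots and perfect concealment

**Theorem 3.1 (The blind spot).** *For every finite $\ell\ge0$,*
$$\{\nu:I(\nu)\le\Delta\}\ \subseteq\ \mathcal N_\ell\ \subseteq\ \{\nu:I(\nu)\le\Delta_\ell\},$$
*and each profile in the first set is realized by an ergodic law. Consequently,*
$$\bigcap_{\ell\ge0}\mathcal N_\ell=\{\nu:I(\nu)\le\Delta\}.$$
*If a view of largest entropy rate is autonomous, then $\mathcal N_\ell=\{\nu:I(\nu)\le\Delta\}$ for every $\ell$, including $\ell=0$.*

Thus the whole committee excludes exactly the profiles that its highest-entropy member excludes alone. At the extreme profile, we can also dispense with past hits and external randomness.

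**Theorem 3.2 (Causal, simultaneous Sinai theorem).** *The following are equivalent.*

1. *$H_2(\alpha)\le\Delta$.*
2. *For every finite $\ell$, there is a measurable $g$ such that $B_t=g(\phi_{\le t})$ defines an $\ell$-hidden law.*

*The process $B$ in (2) is i.i.d. and is independent of the entire trajectory of each autonomous view.*

**Corollary 3.3 (Largest hidden growth rate).** *Suppose a view of largest entropy rate is autonomous. Then*
$$\max_{\nu\in\mathcal N_0}I(\nu)=\min\{H_2(\alpha),\Delta\}.$$
*In particular, among hit laws, the auditors' nulls together imply full-feature calibration if and only if $\Delta=0$.*

**The role of feedback.** Call a hit law *feedback-free* if the hits are independent given $\phi$.

**Corollary 3.4 (Concealment without feedback).** *Let $\nu=\beta\delta_a+(1-\beta)\delta_b$, with $a\ne b$ and $0<\beta<1$. A feedback-free $\ell$-hidden law with profile $\nu$ exists for every $\ell$ if and only if $H_2(\beta)\le\Delta$.*

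For example, hiding coverage $\alpha\pm\epsilon$ without feedback requires $\Delta\ge\log2$, however small $\epsilon>0$ is. A mechanism that reads past hits needs only about $\epsilon^2/(2\alpha(1-\alpha))$.

**Limits of the statement.** The autonomy assumption at fixed $\ell$ and the finiteness of $\ell$ are both needed.

**Proposition 3.5 (Sharpness).**

*(a) There are features with one view for which $\Delta=0$, $\Delta_0=\log2$, and $\mathrm{Bern}(\alpha)\in\mathcal N_0$ exactly when $\alpha=1/2$.*

*(b) There are features with one view for which $\Delta>\log2$, so every profile is hidden at every finite $\ell$, but only $\delta_\alpha$ is hidden at $\ell=\infty$.*

**Remark 3.6 (Interpreting the threshold).** After $t$ rounds, calibration imposes about $\exp\{t(\max_jh(w^j)+H_2(\alpha))\}$ linear equations, one for each typical history of each auditor. A vertex solution randomizes on at most that many full histories. Each typical full history has probability about $\exp\{-t(h(\phi)+\int H_2\,d\nu)\}$. Randomization is therefore needed with probability about $e^{-t(\Delta-I(\nu))}$. Appendices B and C turn this count into a proof.

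## 4 Examples

**One promotion flag.** The promotion chain of Antonov et al. switches on with probability $0.06$ and off with probability $0.30$. Against the marginal auditor,
$$\Delta=\tfrac56H_2(0.06)+\tfrac16H_2(0.30)\approx0.291 .$$
We have $H_2(0.92)\approx0.279$ and $H_2(0.91)\approx0.303$. So exactly i.i.d. hits can be a function of the promotion history at the 92% quantile, but not at the 91% quantile. At the median, true coverage can be 14% or 86% on every day ($I\approx0.288$), but not 13% or 87% ($I\approx0.307$).

**Several flags.** With four independent copies of this chain and one auditor for each, $\Delta\approx0.873>\log2$. Every profile can be hidden at every quantile level.

**Calendar features.** Pair the chain with the weekday, given an independent uniform phase, and let an auditor see only the promotion flag. Then $\Delta_0=0$, so nothing can be hidden. The weekday may speed up detection, but it does not shrink the stationary null.

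**Memory is essential.** Let $\phi_t$ be i.i.d. uniform on $\{(0,0),(1,0),(0,1)\}$, with one auditor per coordinate. Their nulls force $Q(B_t=1\mid\phi_t)=\alpha$, first at $(1,0)$ and $(0,1)$ and then at $(0,0)$. No bet on the current features has an edge. Yet $\Delta=\frac23\log2>H_2(0.9)$, so the feature history can determine every hit at the 90% quantile.

## 5 Conclusion

The miscalibration that survives a family of exact audits is governed by the feature entropy that its best-informed member does not see. This quantity depends only on the features, so it can be assessed before any forecast is issued.

Our results are existence statements, and we do not claim that trained forecasters approach them. The hiding mechanisms may use unbounded memory. Sharp bounds for a given memory, real-valued or endogenous features, and a description of $\mathcal N_0$ without autonomy are left open.

# Supplementary Materials

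## A Related work

**Bernoulli factors.** With one constant view, Theorem 3.2 is the one-sided Sinai theorem for finite-valued sources and two-symbol targets. Our proof does not use that theorem. Seward (2018) reviews its relative, perturbative and non-ergodic forms and extends them to countable groups. The relative statements concern a single factor. We borrow the use of Baire category on joinings from Burton, Keane and Serafin (2000).

**Entropy as a resource.** Our upper bound is a chain-rule argument of the kind begun by Kelly (1956). Gossner and Vieille (2002) and Valizadeh and Gohari (2017) convert an i.i.d. source into nearly unpredictable play against one opponent. Gossner and Tomala (2006) characterize limiting empirical distributions of one observer's beliefs through entropy. These results concern long-run averages, whereas a calibration null requires equality at every round. Posterior matching (Shayevitz and Feder, 2011) uses feedback to obtain exactly i.i.d. outputs, but starts from a continuous message and has one observer.

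**Perfect privacy.** Rassouli, Rosas and Gündüz (2019) study one-shot randomized disclosures that are exactly independent of each of several variables. They count the nonzero entries of polytope vertices, a device also familiar from Beck and Fiala (1981). Lemma C.2 is that standard device. The new step is Proposition C.5, which applies it causally while preserving all calibration equations and approximating a given stationary law.

## B Methodological details

Fix $\ell$ and $\nu$ with $I(\nu)\le\Delta$. Until Section C.3, assume $\Delta>0$. We call $\nu=\mathrm{Bern}(\alpha)$ the *extreme case*. We introduce a latent coverage $X_t\sim\nu$ and aim to make it a function of the observable past.

**Plans and rules.** A *cell* of resolution $d\ge1$ is an interval of positive $\nu$-mass in the dyadic partition of $[0,1]$ with mesh $2^{-d}$. Playing the cell $C_t$ means drawing $X_t\sim\nu(\cdot\mid C_t)$ and then $B_t\sim\mathrm{Bern}(X_t)$, with fresh randomness. A *neutral* round draws $X_t\sim\nu$ afresh and then $B_t\sim\mathrm{Bern}(X_t)$.

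A *plan* of length $T$ specifies each $C_t$, $1\le t\le T$, as a function of $(\phi_{1:t},B_{1:t-1})$. There are finitely many plans of a given length and resolution. A *rule* assigns a distribution on these plans, measurably, to each feature past $x=\phi_{\le0}$. We write $\mathbb P_x$ for the law of a run given $x$, and $\mathbb P$ for its average over $x$.

Any causal procedure that chooses cells with private randomness is a rule, since that randomness can be drawn in advance. In particular, a rule can be viewed at any finer resolution by drawing subcells privately.

A rule is *fair* if, for almost every $x$ and all $j$, $t\le T$ and cells $c$,
$$\mathbb P_x\big(C_t=c\mid w^j_{1:t+\ell},B_{1:t-1}\big)=\nu(c).\tag{1}$$
Equivalently, $X_t$ has conditional law $\nu$, so fairness does not depend on the resolution. The hits of a fair rule are i.i.d. $\mathrm{Bern}(\alpha)$.

**Installations.** A *marker* for length $T$ is a set $A$ of feature pasts such that the times $s$ with $\phi_{\le s}\in A$ are at least $T$ apart. To *install* a fair rule, run it afresh on $(s,s+T]$ at each such $s$, and play neutrally elsewhere.

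This gives a stationary law of $(\phi,X,B)$ on the compact space $\Omega=(\mathcal A\times[0,1]\times\{0,1\})^{\mathbb Z}$. The law is ergodic, being a factor of the product of $\mu$ and an i.i.d. process. Let $\mathcal I$ be the set of installations, which contains the all-neutral law. Let $\mathcal K$ be its weak closure.

**Defect.** For $P\in\mathcal K$, define
$$D(P)=\inf_g\mathbb E_P|X_0-g|,$$
where $g$ ranges over $[0,1]$-valued functions of finitely many coordinates of $(\phi_{\le0},B_{<0})$. In the extreme case, $g$ may use only $\phi_{\le0}$. As an infimum of continuous functions, $D$ is upper semicontinuous. Allowing measurable functions of the corresponding infinite past does not change its value.

## C Theoretical details

### C.1 Supporting lemmas

**Lemma C.1 (Restarting).** *Suppose a fair rule of length $T$ is started afresh at time $s$, on an event in $\sigma(\phi_{\le s})$. Suppose earlier hits were generated from $\phi_{\le s}$ and independent randomness. On that event, for $s<t\le s+T$, the variable $X_t$ has law $\nu$ given $(\phi_{\le s},w^j_{\le t+\ell},B_{<t})$.*

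*Proof.* Given $(\phi_{\le s},B_{\le s})$, the run and the future features have law $\mathbb P_{\phi_{\le s}}$. Apply (1). ∎

**Lemma C.2 (Rounding).** *Consider finite tables whose rows are probability vectors, subject to a solvable system of at most $N$ further linear equations. The lexicographically smallest solution has at most $N$ rows that are not point masses. It depends measurably on the coefficients.*

*Proof.* This solution is a vertex. Suppose more than $N$ rows have two positive entries. Transfers of mass within these rows span a space of dimension greater than $N$. Some nonzero transfer then preserves all equations, and small multiples of either sign are feasible, a contradiction. The solution map is semialgebraic, hence measurable. ∎

**Lemma C.3 (Markers).** *For every $T$, $\varepsilon>0$ and integrable $\Gamma(x)\ge0$, there is a marker $A$ with $T\mu(A)\ge1-\varepsilon$ and $T\int_A\Gamma\,d\mu\le\int\Gamma\,d\mu$.*

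*Proof.* Since $\mu$ is ergodic with positive entropy, it is aperiodic. Rokhlin's lemma gives a set with $T$ disjoint consecutive shifts of total mass greater than $1-\varepsilon$. Approximate it by an event depending on finitely many coordinates. Discard each occurrence of this event that follows another within $T-1$ steps. The resulting loss of mass can be made arbitrarily small.

Delay the event until it depends only on the past. Its further delays by $0,\dots,T-1$ steps are disjoint markers of equal mass, so one of them satisfies the integral bound. ∎

**Lemma C.4 (Limits remain hidden).** *Every $P\in\mathcal K$ is stationary and satisfies:*

1. *the marginal of $(\phi,B)$ is a hit law;*
2. *$P(B_0=1\mid\phi,X_0,B_{<0})=X_0$;*
3. *for each $j$, $X_0\sim\nu$ is independent of $(w^j_{\le\ell},B_{<0})$.*

*Proof.* For installations, properties 1 and 2 hold by construction. For property 3, partition according to the starting time of the run covering time 0, and apply Lemma C.1 on each part. On the remaining event, which is determined by $\phi$, round 0 is neutral.

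Stationarity, the feature marginal, and properties 2 and 3 are identities between integrals of continuous functions, so they pass to weak limits. Exogeneity says that $\mathbb E[F(G-\mathbb E_\mu[G\mid\phi_{\le0}])]=0$ for cylinder functions $F$ of $(\phi,B)_{\le0}$ and $G$ of $\phi_{>0}$. Approximate $\mathbb E_\mu[G\mid\phi_{\le0}]$ in $L^1(\mu)$ by cylinder functions. The error is uniform over $\mathcal K$, so this identity also passes to limits. ∎

### C.2 Missing results

**Proposition C.5 (Derandomization with exact calibration).** *Let $P\in\mathcal I$. Let $f_1,\dots,f_m:\Omega\to[0,1]$ be continuous functions of the coordinates $-r,\dots,r$, and let $1/\varepsilon\ge2$ be an integer. There is $P'\in\mathcal I$ with*
$$D(P')\le6\varepsilon,\qquad|\mathbb E_{P'}f_i-\mathbb E_Pf_i|\le9\varepsilon\quad(i\le m).$$

*Proof.* Put $h=h(\phi)$, $h_*=\max_jh(w^j)$ and $\delta=\varepsilon\Delta/10$. Choose $d$ at least the resolution of the rule defining $P$, with $2^{-d}\le\varepsilon$. Let $\bar c$ be the mean of $\nu(\cdot\mid c)$, and set
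$$\iota_u=-\log\big(\bar C_u^{\,B_u}(1-\bar C_u)^{1-B_u}\big),\qquad \eta=\sum_c\nu(c)H_2(\bar c).$$
Almost surely, $\iota_u$ takes one of finitely many finite values. Its mean under $P$ is $\eta$. Concavity of $H_2$ gives
$$H_2(\alpha)-\eta\le I(\nu)\le\Delta.\tag{2}$$
In the extreme case, $\eta=0$.

**Step 1: a short rule that imitates $P$.** Let the rule defining $P$ have length $L_0$. Define a rule $\rho$ of length $L$ that runs it at those marker times of $P$ lying in $[0,L-L_0]$, and is neutral elsewhere. Partitioning by starting times and applying Lemma C.1 shows that $\rho$ is fair. Using the same randomness, its run agrees with $P$ on $(L_0,L-L_0]$.

Write $f_i(u)$ for $f_i$ centered at time $u$. Define the discrepancy of a block by
$$G=\Big|\frac1L\sum_{u=1}^L\iota_u-\eta\Big|+\sum_{i=1}^m\Big|\frac1L\sum_{u=r+1}^{L-r}f_i(u)-\mathbb E_Pf_i\Big|.$$
By the $L^1$ ergodic theorem for $P$, we can fix $L$ so that $2r\le\varepsilon L$ and, under $\rho$,
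$$\mathbb EG\le\varepsilon\min\{\delta,1\}.\tag{3}$$

**Step 2: a long rule obtained by rounding.** Let $T$ be a large multiple of $L/\varepsilon$, and let $t_0=\varepsilon T$. The long rule is neutral on $[1,t_0]$ and never consults those hits. At each $t\in\{t_0,t_0+L,\dots,T-L\}$, it selects a plan $\sigma_t$ of length $L$ for the block $(t,t+L]$. Let $G_t$ be the discrepancy of that block. The *default* choice draws $\sigma_t$ from $\rho(\phi_{\le t})$.

Fix $x$, and suppose the rule has been defined and is fair through time $t$. Write
$$B^*=B_{t_0+1:t},\qquad O^j=(w^j_{1:t},B^*),\qquad R=(\phi_{1:t},B^*).$$
In the extreme case, take $R=\phi_{1:t}$ instead.

Let $\mathcal O^j$ be the set of pairs $(v,b)$ with
$$\mu(w^j_{1:t}=v)\ge e^{-th_*-\delta T},\qquad \mathrm{Bern}(\alpha)^{\otimes(t-t_0)}(b)\ge e^{-(t-t_0)H_2(\alpha)-\delta T}.$$
Set
$$N_t=e^{th_*+(t-t_0)H_2(\alpha)+2\delta T},\qquad m_t=e^{-th-(t-t_0)\eta+3\delta T}.$$
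Then $|\mathcal O^j|\le N_t$, and (2) gives
$$N_tm_t\le e^{-t_0\Delta+5\delta T}=e^{-5\delta T}.\tag{4}$$
The neutral initial segment supplies this margin even when $I(\nu)=\Delta$.

Let $E_t$ be the event that $O^j\in\mathcal O^j$ for all $j$ and that the realized value of $R$ has $\mathbb P_x$-probability at most $m_t$. Off $E_t$, use the default. On $E_t$, draw $\sigma_t$ from row $R$ of a table $q$. Its rows are indexed by the values of $R$ that occur on $E_t$ with positive probability. The default is itself such a table, since $(x,R)$ determines $\phi_{\le t}$.

Put
$$V^j=\big(w^j_{t+1:t+L+\ell},\,C_{t+1:t+L},\,B_{t+1:t+L}\big).$$
We require $q$ to give the same values as the default to
$$\mathbb P_x(E_t,\,O^j=o,\,V^j=v)\quad(\text{all }j,\ o\in\mathcal O^j,\ v)\qquad\text{and}\qquad\mathbb E_x[\mathbf 1_{E_t}G_t].\tag{5}$$
The law through time $t$ is already fixed, so these equations are linear in $q$. There are at most $KN_t$ of them, where $K=J|\mathcal A|^{L+\ell}2^{(d+1)L}+1$ does not depend on $T$. Choose $q$ by Lemma C.2, measurably in $x$.

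By (5), each pair $(O^j,V^j)$ has exactly the law it would have under the default at this step. Lemma C.1 therefore gives (1) on the new block, with $B_{1:t_0}$ omitted from the conditioning. Those hits are independent of the features and of all later rounds, so they can be restored. Hence the rule is fair through time $t+L$, completing the induction. By (5) and stationarity of $\mu$, each $G_t$ satisfies (3).

**Step 3: the plans are nearly deterministic.** We claim that $\mathbb P(E_t^c)\le\varepsilon+o(1)$ as $T\to\infty$, uniformly in $t$.

The Shannon–McMillan theorem for each view, together with Chebyshev's inequality for the i.i.d. hits, gives $\mathbb P(O^j\notin\mathcal O^j)=o(1)$. The ergodic theorem for $-\log\mu(\phi_u\mid\phi_{<u})$ gives
$$\mathbb P_x(\phi_{1:t})\le e^{-th+\delta T}\tag{6}$$
with probability $1-o(1)$. Here and below, mass functions are evaluated at the realized values. This proves the claim in the extreme case.

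Otherwise, condition on the features and on the private randomness used to select plans. Each cell after $t_0$ is then a function of the earlier hits after $t_0$. The resulting conditional mass function $\kappa$ of $B^*$ thus satisfies $\kappa(B^*)=\exp(-\sum_{u=t_0+1}^t\iota_u)$. Summing over the values of $B^*$ shows that
$$\mathbb E\left[\frac{\mathbb P_x(B^*\mid\phi_{1:t})}{\kappa(B^*)}\right]\le1 .$$
This ratio therefore exceeds $e^{\delta T}$ with probability at most $e^{-\delta T}$. Also,
$$\sum_{u=t_0+1}^t\iota_u\ge(t-t_0)\eta-L\sum_{t'<t}G_{t'} .$$
By (3) and Markov's inequality, $L\sum_{t'<t}G_{t'}>\delta T$ with probability at most $\varepsilon$. Outside these two events,
$$\mathbb P_x(B^*\mid\phi_{1:t})\le e^{-(t-t_0)\eta+2\delta T}.$$
Multiplying by (6) gives $\mathbb P_x(R)\le m_t$, which proves the claim.

At most $KN_t$ rows of $q$ are not point masses, and each has probability at most $m_t$. Let $\hat\sigma_t(x,R)$ be the plan specified by row $R$ when that row is a point mass, and a fixed plan otherwise. By (4), for large $T$,
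$$\mathbb P(\sigma_t\ne\hat\sigma_t)\le\varepsilon+o(1)+Ke^{-5\delta T}\le2\varepsilon .$$

For $t<u\le t+L$, let $g_u$ be the mean of the cell that $\hat\sigma_t$ prescribes at time $u$. This is a function of $(\phi_{\le u},B_{1:u-1})$. In the extreme case, each cell determines its hit. We then evaluate $\hat\sigma_t$ on the hits it would itself produce, so that $g_u$ depends only on $\phi_{\le u}$. In both cases, since cells have length at most $\varepsilon$,
$$\mathbb E|X_u-g_u|\le3\varepsilon\qquad(t_0<u\le T).\tag{7}$$

**Step 4: installation.** Define
$$\Gamma(x)=\mathbb E_x\Big[\frac1T\sum_{u=t_0+1}^T|X_u-g_u|+\frac LT\sum_tG_t\Big].$$
By (3) and (7), $\int\Gamma\,d\mu\le4\varepsilon$. Take $A$ from Lemma C.3, and install the long rule to obtain $P'$.

The events $A_u=\{\phi_{\le-u}\in A\}$, $1\le u\le T$, are disjoint and determined by past features. On $A_u$ with $u>t_0$, predict $X_0$ by the shifted $g_u$. These events contribute error at most $T\int_A\Gamma\,d\mu\le4\varepsilon$. Their total probability is $(T-t_0)\mu(A)\ge1-2\varepsilon$. Thus $D(P')\le6\varepsilon$.

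Finally, let $U$ be the union of the intervals $(t+r,t+L-r]$. The events $A_u$ with $u\in U$ have total probability at least $(1-\varepsilon)^3\ge1-3\varepsilon$. They contribute $\sum_{u\in U}\int_A\mathbb E_xf_i(u)\,d\mu$ to $\mathbb E_{P'}f_i$. By the definition of $G_t$, this is within $4\varepsilon$ of $(T-t_0)\mu(A)\,\mathbb E_Pf_i$, which is within $2\varepsilon$ of $\mathbb E_Pf_i$. The three errors sum to $9\varepsilon$. ∎

### C.3 Missing proofs

*Proof of Proposition 2.3.* (a) Each auditor's wealth is a nonnegative martingale in its own filtration, so Ville's inequality applies.

(b) Write $\lambda_t=(r_t-\alpha)/(\alpha(1-\alpha))$ with $r_t\in[0,1]$. The multiplier is the likelihood ratio of $\mathrm{Bern}(r_t)$ to $\mathrm{Bern}(\alpha)$. Its conditional expected logarithm is maximized at $r_t=p_t$, which gives the upper bound. For $r_t=Q(B_t=1\mid\phi_{t-n:t},B_{t-n:t-1})$, the ergodic theorem gives the rate $H_2(\alpha)-H(B_0\mid\phi_{-n:0},B_{-n:-1})$. This increases to $I(\nu)$.

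(c) Set $\hat q_t=\alpha$. With fresh randomness, draw $Y_t$ uniformly from $(0,\alpha)$ if $B_t=1$, and from $(\alpha,1)$ otherwise. Then $Y_t$ is uniform given any one auditor's information. ∎

*Proof of Theorem 3.1.* For the upper inclusion, fix an $\ell$-hidden law and an index $j$. Put $v_t=w^j_{t+\ell}$ and $\psi_t=(\phi_t,v_t)$. The chain rule gives
$$h(v,B)=H(v_0\mid v_{<0},B_{<0})+H_2(\alpha)$$
and
$$\begin{aligned}h(\psi,B)&=H(\psi_0\mid\psi_{<0},B_{<0})+H(B_0\mid\psi_{\le0},B_{<0})\\&\le H(v_0\mid v_{<0},B_{<0})+H(\phi_0\mid\phi_{<0},v_{\le0})+\int H_2\,d\nu .\end{aligned}$$
Since $h(v,B)\le h(\psi,B)$, minimizing over $j$ yields $I(\nu)\le\Delta_\ell$.

For the lower inclusion, if $\Delta=0$ then $\nu=\delta_\alpha$, and independent hits suffice. Otherwise, each set $\{P\in\mathcal K:D(P)<1/k\}$ is open by upper semicontinuity and dense by Proposition C.5. The ergodic laws are the extreme points of the compact metrizable convex set of stationary laws. They therefore form a $G_\delta$ in $\mathcal K$, which is dense because it contains $\mathcal I$. Baire's theorem gives an ergodic $P\in\mathcal K$ with $D(P)=0$.

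Under $P$, the variable $X_0$ is almost surely a function of $(\phi_{\le0},B_{<0})$. Lemma C.4 then gives $p_0=X_0\sim\nu$ and
$$P(B_0=1\mid w^j_{\le\ell},B_{<0})=\mathbb E_P[X_0\mid w^j_{\le\ell},B_{<0}]=\alpha .$$
So the $(\phi,B)$-marginal is the required law. The remaining assertions follow from $\Delta_\ell\downarrow\Delta$, and from $\Delta_0=\Delta$ under autonomy. ∎

*Proof of Theorem 3.2.* Statement (2) gives $\mathrm{Bern}(\alpha)\in\bigcap_\ell\mathcal N_\ell$, which implies (1) by Theorem 3.1. Conversely, apply the preceding construction in the extreme case. There $D(P)=0$ means $X_0=g(\phi_{\le0})$. Moreover $B_0=X_0$, because $X_0\in\{0,1\}$.

Hidden hits are always i.i.d. If $w$ is autonomous, iterating the definition shows that $w_{>t}$ is independent of $\phi_{\le t}$ given $w_{\le t}$. Since $B_{\le t}$ is a function of $\phi_{\le t}$, we obtain $P(B_t=1\mid w_{\mathbb Z},B_{<t})=\alpha$. Hence $B$ is independent of $w$. ∎

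*Proof of Corollary 3.3.* Always $I(\nu)\le H_2(\alpha)$, and $I(\nu)=0$ only for $\nu=\delta_\alpha$. Mixtures of $\delta_\alpha$ and $\mathrm{Bern}(\alpha)$ attain every value in $[0,H_2(\alpha)]$. Apply Theorem 3.1. ∎

*Proof of Corollary 3.4.* Under a feedback-free law, $p_t=Q(B_t=1\mid\phi)$ is a function of $\phi_{\le t}$, and every such function defines a feedback-free law. The law is $\ell$-hidden exactly when
$$\mathbb E\Big[(p_t-\alpha)\,F(w^j_{\le t+\ell})\prod_{s\in S}p_s\Big]=0$$
for all $j$, bounded $F$ and finite $S\subset(-\infty,t)$. Since $p_s$ takes two values, these products span all cylinder functions of $p_{<t}$. The condition therefore says that $\mathbf 1\{p_t=a\}$ is $\ell$-hidden at level $\beta$. Apply Theorem 3.2 with $\beta$ in place of $\alpha$. ∎

*Proof of Proposition 3.5.* (a) Let $\xi$ be i.i.d. fair bits, and put $\phi_t=(\xi_t,\xi_{t-1})$ and $w_t=\xi_{t-1}$. Then $\Delta=0$ and $\Delta_0=\log2$. By exogeneity, $\xi_0$ is fair given $(\xi_{<0},B_{<0})$. A $\{0,1\}$-valued $p_0$ thus has conditional mean $0$, $1/2$ or $1$, which forces $\alpha=1/2$. At that level, $B_t=\xi_t$ works.

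(b) Let $\xi$ be i.i.d. uniform on four letters. Take an independent stationary renewal process whose interval lengths have full support on $\{1,2,\dots\}$ and mean close to 1. At each renewal time $s$, set $w_s=*$, and then set $w_{s+i}=\xi_{s-i}$ until the next renewal. The process $\phi=(\xi,w)$ is ergodic. Since $w_0=*$ with probability close to 1, we have $\Delta\ge\log4-H(w_0)>\log2$.

We claim that a bounded function $F$ of $\phi_{\le0}$ with $\mathbb E[F\mid w_{\mathbb Z}]=0$ must vanish. Let $s$ be the first positive renewal time. The event that the next interval has length $n$ is determined by $w$, has positive probability, and is independent of $(\xi,w_{\le0},s)$. On this event, $w$ reveals $\xi_{s-n+1:s-1}$. Hence
$$\mathbb E[F\mid w_{\le0},s,\xi_{s-n+1:s-1}]=0\quad\text{for every }n.$$
Letting $n\to\infty$ proves the claim.

Now take a hit law that is hidden at $\ell=\infty$, and a bounded function $G$ of $B_{<0}$. By exogeneity, $F=\mathbb E[(B_0-\alpha)G\mid\phi]$ depends only on $\phi_{\le0}$. Hiddenness gives $\mathbb E[F\mid w_{\mathbb Z}]=0$, so $F=0$. Since $G$ was arbitrary, $p_0=\alpha$ almost surely. ∎
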